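# Predictor–Corrector ADMM with Global Optimality Guarantees for Nonconvex Signal Decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract** A one-dimensional signal can be split into piecewise-constant, smooth and oscillatory parts by minimizing a nonconvex cost built from the minimax concave penalty, a second-order quadratic term and Meyer's G-norm. The predictor–corrector method of Girometti, Huska, Lanza and Morigi treats this model by the alternating direction method of multipliers (ADMM), and its convergence theorem guarantees only stationarity. We keep the ADMM corrector, with exactly solved subproblems and the same condition on the penalty parameter, and replace the predictor by a family of shortest-path problems. For any given model parameters and for periodic, reflective or anti-reflective boundary conditions, the new predictor comes within a factor $1+\varepsilon$ of the global minimum. Its operation count is polynomial, of high degree, in the signal length and in $1/\varepsilon$, and is independent of the signal values and of the parameters. If the predictor is called repeatedly on a fixed schedule, the iterates converge R-linearly to a global minimizer, for every signal. For periodic boundary conditions we show that a running time polynomial in the input length and in $\log(1/\varepsilon)$ is impossible unless P = NP.

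**Keywords** Nonconvex optimization · Signal decomposition · Predictor–corrector · Global optimality · Approximation scheme

**Mathematics Subject Classification** 65K10 · 90C26 · 90C39 · 90C60

## 1 Introduction

Nonconvex penalties are used in signal processing because they recover jumps without shrinking them. They also produce cost functions with many stationary points, and the convergence theorems for splitting methods do not say which of these is reached.

We consider the model of Girometti, Huska, Lanza and Morigi [10]. A signal $f\in\mathbb R^N$, $N\ge4$, is written as $f=c+s+o$, where $c$ is piecewise constant, $s$ is smooth and $o=D^Tg$ is oscillatory. The components are found by minimizing

$$J(c,g)=\gamma_1\sum_{i=1}^N\phi\big((Dc)_i;a\big)+\frac{\gamma_2}{2}\big\|H(c+D^Tg-f)\big\|_2^2+\|g\|_\infty+\iota_{\mathcal C}(c).\tag{1}$$

Here $\gamma_1,\gamma_2>0$ and $a\ge0$ are given, $D$ and $H$ are first- and second-order difference matrices, and $\iota_{\mathcal C}$ is the indicator function of $\mathcal C=\{c:\sum_ic_i=0\}$. The minimax concave penalty is

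$$\phi(t;a)=\begin{cases}|t|-at^2/2,& a|t|\le1,\\ 1/(2a),& a|t|>1.\end{cases}$$

The boundary conditions are periodic (P), reflective (R) or anti-reflective (A). We write $J^*=\inf J$.

In [10], a *predictor* solves the convex problem with $a=0$, and a *corrector* applies ADMM to (1) from the predicted point. The convergence result is [10, Theorem 5.1 and Corollary 5.1], which rests on the work of Themelis and Patrinos [19]. It assumes that the ADMM penalty $\beta$ exceeds the Lipschitz constant $L$ of the gradient of the quadratic term. It states that the iterates converge to a Karush–Kuhn–Tucker (KKT) point in cases P and R, and that their cluster points are KKT points in case A. It gives no comparison between the cost of these points and $J^*$.

We strengthen the conclusion from stationarity to global optimality. The corrector iteration and the hypothesis $\beta>L$ are unchanged, and the subproblems are solved exactly, as in that result. Only the predictor and the way it is called are different. We do not address the selection of $\gamma_1,\gamma_2,a$.

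Our contributions are the following.

- For all three boundary conditions, we construct a predictor that returns a point of cost at most $(1+\varepsilon)J^*$ in $O(N^{18}\varepsilon^{-10}\log N)$ operations, uniformly in $f,\gamma_1,\gamma_2,a$. It works for every even penalty that vanishes at zero and is nondecreasing and concave on $[0,\infty)$ (Theorem 5.1).
- For model (1) and $\beta>L$, the corrector started from this point converges R-linearly to a KKT point of cost at most $(1+\varepsilon)J^*$. With scheduled calls to the predictor, it converges R-linearly to a global minimizer, and its cost after $k$ iterations is at most $(1+4k^{-1/10})J^*$ (Theorem 6.1).
- For periodic boundary conditions, exact minimization of (1) is NP-hard (Theorem 7.1). For fixed parameters, the predictor of [10] can leave the corrector at a point whose cost exceeds $J^*$ by an arbitrarily large factor (Proposition 7.1).

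These are worst-case results. We have not optimized the exponents, and we make no claim of practical efficiency.

## 2 Related Works on Nonconvex Splitting and Global Optimization

Convergence of nonconvex ADMM to stationary points was established by Li and Pong [14] and, under tight parameter conditions, by Themelis and Patrinos [19]. Weakly convex problems are treated by Atenas [2] and by Mei et al. [16]. We use the envelope of [19], and we obtain the linear rate by the error-bound argument of Luo and Tseng [15], based on a theorem of Robinson [17]. This part of the analysis, which also gives convergence of the whole sequence in case A, adapts known arguments. The new part concerns the cost of the limit.

Dynamic programming has long been used for nonconvex problems on a line; see Blake and Zisserman [7]. Kolmogorov, Pock and Rolínek [13] give exact algorithms for total variation on trees, but only an exponential bound for truncated penalties. Bhathena et al. [3] solve convex quadratic problems with $\ell_0$ terms on trees in quadratic time. Other graph structures and related problems are studied in [4, 8].

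The closest approximation results are those of Gómez, Han and Lozano [11] and of Bienstock and Chen [5], for banded positive definite quadratics with indicator variables, and that of Bienstock and Muñoz [6], for polynomial problems of bounded treewidth. Their errors are additive, and their bounds involve the conditioning or the magnitude of the data. In (1) the quadratic is singular, the term $\|g\|_\infty$ is nonsmooth, and the three terms may have unrelated scales. We know of no earlier polynomial-time relative-error guarantee for this model.

Estimating the optimal value and then rounding at that scale is the classical idea of Ibarra and Kim [12]. Here an arbitrarily small rounding error can create a jump of large cost. We therefore give the penalty a dead zone, and afterwards move the error into whichever of $s$ and $o$ absorbs it more cheaply.

Alexeev and Ward [1] used a subset-sum reduction to prove NP-hardness of truncated quadratic regularization with a general measurement matrix. Our reduction is of the same family, but the matrices are fixed and the instance is encoded in the signal.

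## 3 Predictor–Corrector Algorithmic Framework

The matrices are those of [10]. For $i<N$ we have $(Dc)_i=c_{i+1}-c_i$, and

$$(Dc)_N=c_1-c_N\ \ \text{(P)},\qquad (Dc)_N=0\ \ \text{(R)},\qquad (Dc)_N=c_N-c_{N-1}\ \ \text{(A)}.$$

For $i\ge2$ we have $(Hs)_i=(Ds)_i-(Ds)_{i-1}$. The entry $(Hs)_1$ equals $(Ds)_1-(Ds)_N$ in cases P and R, and $0$ in case A.

Put $x=(c,g)$ and $Q=H[I,\ D^T]$. Write $J=F+G$, where $F(x)=\frac{\gamma_2}2\|Qx-Hf\|_2^2$. Let $M=\gamma_2Q^TQ$ and $L=\|M\|_2$, and fix $\beta>L$. With

$$\mathcal L_\beta(x,z,\lambda)=F(x)+G(z)+\langle\lambda,x-z\rangle+\tfrac\beta2\|x-z\|_2^2,$$

the corrector of [10] is

$$\begin{aligned}z^{k+1}&\in\arg\min_z\mathcal L_\beta(x^k,z,\lambda^k),\\ x^{k+1}&=\arg\min_x\mathcal L_\beta(x,z^{k+1},\lambda^k),\\ \lambda^{k+1}&=\lambda^k+\beta(x^{k+1}-z^{k+1}).\end{aligned}\tag{2}$$

Any minimizer may be chosen in the first line. The matrix $W=\beta I-M$ is positive definite. We set $\|y\|_W^2=y^TWy$ and

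$$E(x)=\min_z\Big\{J(z)+\tfrac12\|z-x\|_W^2\Big\}.\tag{3}$$

Up to a change of variable, this is the envelope of [19]. Evaluating it takes one $z$-update (Lemma 6.1). The procedure `Predictor` below is defined in Sect. 5.

**Algorithm 1** For stages $j=0,1,2,\dots$:

- [a] $\hat x_j\leftarrow$ `Predictor`$(2^{-j})$.
- [b] If $j=0$, or if the current iterate $x$ satisfies $(1+2^{-j})J(\hat x_j)<E(x)$, *restart*: set $x\leftarrow\hat x_j$ and $\lambda\leftarrow-\nabla F(\hat x_j)$.
- [c] Perform $2^{10j}$ iterations of (2).

Iterations are numbered consecutively across stages. The symbol $x^k$ denotes the point from which $z^{k+1}$ is computed, after any restart.

## 4 Model Reformulation and Analysis

In this section and the next, $\gamma_1\phi(\cdot\,;a)$ may be replaced in (1) by any function $\psi:\mathbb R\to\mathbb R$ such that

$$\psi\text{ is even},\qquad\psi(0)=0,\qquad\psi\text{ is nondecreasing and concave on }[0,\infty).\tag{4}$$

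This includes the $\ell_0$, $\ell_q$ ($0<q\le1$), capped $\ell_1$ and logarithmic penalties. The proofs for this section are in the Appendix.

We use $(s,g)$ as variables. Let $d=Df$, and define the *jump vector* and the cost by

$$u(s,g)=d-Ds-DD^Tg,\qquad\Phi(s,g)=\sum_i\psi\big(u_i(s,g)\big)+\frac{\gamma_2}2\|Hs\|_2^2+\|g\|_\infty .$$

If $c$ is $f-s-D^Tg$ minus its mean, then $J(c,g)=\Phi(s,g)$. Every $c\in\mathcal C$ arises in this way, so $J^*=\inf\Phi$.

The definitions of $D$ and $H$ give

$$\|He\|_1\le2\|De\|_1,\qquad\|He\|_\infty\le2\|De\|_\infty,\qquad\|DD^Tg\|_\infty\le6\|g\|_\infty,\tag{5}$$

$$|(Ds)_i-(Ds)_j|\le\|Hs\|_1\le\sqrt N\,\|Hs\|_2\quad\text{for all }i,j.\tag{6}$$

Let $\mathbf 1=(1,\dots,1)^T$ and $\ell=(1,2,\dots,N)^T$. In case A we have $D\ell=\mathbf 1$ and $H\ell=0$.

**Definition 4.1** A pair $(s,g)$ is *normalized* if $s=\theta\ell+r$, with $r_1=0$ and $\|Dr\|_\infty\le\sqrt N\|Hr\|_2$, and if in addition:

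- in cases P and R, $\theta=0$;
- in case A, $g_N=g_{N-1}$ and $|\theta-d_j|\le6\|g\|_\infty$ for some $j$.

For a normalized pair, $Hs=Hr$ and $u(s,g)=d-\theta\mathbf 1-Dr-DD^Tg$.

**Lemma 4.1** *Every pair can be replaced by a normalized pair without increasing $\Phi$. If $\psi$ is continuous, then $J^*$ is attained.*

The next lemma shrinks all jumps by a prescribed amount, at the expense of either $s$ or $g$.

**Lemma 4.2** *Let $\tau\ge0$ and $u=u(s,g)$. In $O(N)$ operations one can compute vectors $e$ and $g^e$ with*

$$\|He\|_2\le4N\tau,\qquad\|g^e\|_\infty\le2N^2\tau,$$

*such that $(s+e,g)$ and $(s,g+g^e)$ have the same jump vector $v$, and $|v_i|\le(|u_i|-\tau)_+$ for all $i$.*

We also need the order of magnitude of $J^*$. Let $\Theta_0=\{0\}$ in cases P and R, and $\Theta_0=\{d_1,\dots,d_N\}$ in case A. Put $\omega(\rho)=\min\{\rho,\gamma_2\rho^2\}$ and

$$B=\min_{\theta\in\Theta_0,\ \rho\ge0}\Big\{\omega(\rho)+\sum_{i:\,|d_i-\theta|>\rho}\psi(d_i-\theta)\Big\}.\tag{7}$$

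Since $\omega$ is increasing, it suffices to test $\rho=0$ and $\rho=|d_i-\theta|$. Hence $B$ is computable in $O(N^3)$ operations.

**Proposition 4.1** *We have $B/(33N)\le J^*\le8N^2B$. A pair with $\Phi\le8N^2B$ can be computed in $O(N^3)$ operations.*

## 5 Shortest-Path Predictor

### 5.1 The Grid Problem

Given $\sigma>0$ and $0<\delta\le1/32$, set

$$V=\frac{\gamma_2\sigma^2}2,\qquad h_s=\frac{\delta\sigma}N,\qquad h_g=\frac{\delta V}{N^2},\qquad\tau=8\max\{h_s,h_g\}.$$

Let $\Theta=\{0\}$ in cases P and R. In case A, let

$$\Theta=\{d_j+mh_g:\ 1\le j\le N,\ m\in\mathbb Z,\ |mh_g|\le6V\}.$$

The *grid problem* is to minimize

$$\Phi_\tau(\theta,r,g,t)=\sum_i\psi\Big(\big(|u_i(\theta\ell+r,g)|-\tau\big)_+\Big)+\frac{\gamma_2}2\|Hr\|_2^2+t\tag{8}$$

subject to the following constraints:

- $\theta\in\Theta$, and $t\le2V$ is a positive integer multiple of $\delta V$;
- $r\in(h_s\mathbb Z)^N$, $r_1=0$ and $\|Dr\|_\infty\le2\sqrt N\sigma$;
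- $g\in(h_g\mathbb Z)^N$ and $\|g\|_\infty\le t$, with $g_N=g_{N-1}$ in case A.

For $\varepsilon\in(0,1]$, the procedure `Predictor`$(\varepsilon)$ consists of three steps.

1. Compute $B$. If $B=0$, take the pair given by Proposition 4.1 and go to step 3. Otherwise set $\delta=\varepsilon/528$, and choose $\sigma_0>0$ with $B/(132N)\le\gamma_2\sigma_0^2/2\le B/(33N)$.
2. Let $\sigma$ run through $2\sigma_0,4\sigma_0,\dots$, up to and including the first value for which $V>8N^2B$. For each $\sigma$, solve the grid problem. Apply Lemma 4.2 to its solution $(\theta\ell+r,g)$, with the same $\tau$, and keep both resulting pairs.
3. Return the point $(c,g)$ that corresponds to a pair of least cost $\Phi$ among those obtained.

### 5.2 Accuracy and Complexity

**Theorem 5.1** *Let $\psi$ satisfy (4), let the boundary conditions be P, R or A, and let $\varepsilon\in(0,1]$. Then `Predictor`$(\varepsilon)$ returns a point $\hat x$ with*

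$$J(\hat x)\le(1+\varepsilon)J^*.$$

*It uses one square root and $O(N^{18}\varepsilon^{-10}\log N)$ arithmetic operations, comparisons and evaluations of $\psi$, with an absolute implied constant. For the minimax concave penalty and rational data, its bit complexity is polynomial in the input length and $1/\varepsilon$.*

*Proof* If $B=0$, the returned point has cost zero. Suppose that $B>0$. In step 2, $V$ is multiplied by 4 each time. By Proposition 4.1, $O(\log N)$ values are tried, and one of them satisfies

$$J^*<V\le4J^*.$$

We analyze this value.

*Rounding.* Let $(\theta\ell+r,g)$ be a normalized pair of cost $\Phi\le V$. Then $\|Hr\|_2\le\sigma$, $\|Dr\|_\infty\le\sqrt N\sigma$ and $\|g\|_\infty\le V$. We round it as follows:

- $\tilde r$ is a nearest point to $r$ in $(h_s\mathbb Z)^N$;
- $\tilde g$ is obtained by rounding each entry of $g$ toward zero in $h_g\mathbb Z$;
- in case A, $\tilde\theta$ is obtained by rounding $\theta$ toward $d_j$ in $d_j+h_g\mathbb Z$, and otherwise $\tilde\theta=0$;
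- $t$ is the least positive multiple of $\delta V$ with $t\ge\|g\|_\infty$.

Since $\|D(\tilde r-r)\|_\infty\le h_s$, the rounded point is feasible for the grid problem.

By (5), each entry of the jump vector changes by at most $h_s+6h_g+h_g\le\tau$. Thus $(|\tilde u_i|-\tau)_+\le|u_i|$, and the first term of (8) is at most $\sum_i\psi(u_i)$. Next,

$$\|H(\tilde r-r)\|_2\le2\sqrt Nh_s\le\delta\sigma,$$

so the quadratic term grows by at most $(2\delta+\delta^2)V\le3\delta V$. Finally, $t\le\|g\|_\infty+\delta V$. Hence $\Phi_\tau\le\Phi+4\delta V$. Taking the infimum over normalized pairs and using Lemma 4.1, we get

$$\min\Phi_\tau\le J^*+4\delta V\le2V.\tag{9}$$

*Repair.* Let $(\theta,r,g,t)$ solve the grid problem, and put $s=\theta\ell+r$. By (9), $\|Hs\|_2\le\sqrt2\sigma$. For both pairs given by Lemma 4.2, the penalty term of $\Phi$ is at most the first term of (8).

If $h_s\ge h_g$, then $\|He\|_2\le32\delta\sigma$. Since $\delta\le1/32$,

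$$\Phi(s+e,g)\le\min\Phi_\tau+(64\sqrt2\,\delta+1024\delta^2)V\le\min\Phi_\tau+128\delta V.$$

If $h_s<h_g$, then $\|g^e\|_\infty\le16\delta V$, so

$$\Phi(s,g+g^e)\le\min\Phi_\tau+16\delta V.$$

In either case, one of the pairs has cost at most $J^*+132\delta V\le(1+528\delta)J^*=(1+\varepsilon)J^*$.

*Operation count.* Each increment $r_{i+1}-r_i$ takes $O(K_r)$ values, where $K_r=N^{3/2}/\delta$. Each $r_i$ therefore takes $O(NK_r)$ values. Each $g_i$ takes $O(K_g)$ values, where $K_g=N^2/\delta$.

Fix $\theta$ and $t$. Every summand in (8), and every constraint, involves the variables $(r_i,g_i)$ at no more than three consecutive indices. In case P the indices are read cyclically. In case A we substitute $g_N=g_{N-1}$ in $u_{N-2}$.

In cases R and A, the minimization is thus a shortest-path problem in a layered acyclic graph. The nodes of layer $i$ are the tuples $(r_i,r_{i+1},g_i,g_{i+1})$. There are fewer than $N$ layers, with $O(NK_r^2K_g^2)$ nodes per layer and $O(K_rK_g)$ arcs leaving each node. One such problem costs

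$$O(N^2K_r^3K_g^3)=O(N^{25/2}\delta^{-6})$$

operations. In case P the same holds once $(r_2,g_1,g_2)$ is fixed, because the terms that wrap around then depend only on the last node.

There are $O(1/\delta)$ choices of $t$. In case P there are $O(K_rK_g^2)=O(N^{11/2}\delta^{-3})$ choices of $(r_2,g_1,g_2)$. In case A there are $O(N^3/\delta)$ choices of $\theta$. Each grid problem therefore costs $O(N^{18}\delta^{-10})$ operations, which gives the stated total.

For rational data and the minimax concave penalty, choose $\sigma_0$ rational of polynomial length. The arc lengths of each graph then have polynomial length and a common denominator of polynomial length. The repair involves only sums and a bounded number of successive multiplications and divisions. This proves the last claim. □

**Remark 5.1** A shortest-path problem is a linear program. Like the predictor of [10], the new one solves only convex problems and needs no initial guess.

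## 6 ADMM-Based Corrector

We return to the penalty $\gamma_1\phi(\cdot\,;a)$. The two lemmas of this section are proved in the Appendix.

### 6.1 Descent and Error Bound

**Lemma 6.1** *Let $\beta>L$. Every iteration of (2) produces $\lambda^{k+1}=-\nabla F(x^{k+1})$. If $\lambda^k=-\nabla F(x^k)$, then $z^{k+1}$ attains the minimum defining $E(x^k)$, and with $\eta_k=\|x^k-z^{k+1}\|_W$ we have*

$$J^*\le J(z^{k+1})\le E(x^k)\le J(x^k),\tag{10}$$

$$E(x^{k+1})\le E(x^k)-\tfrac38\eta_k^2,\tag{11}$$

$$\|x^{k+1}-x^k\|_W\le\eta_k.\tag{12}$$

**Lemma 6.2** *Let $Z=\{z:0\in\partial J(z)\}$. The graph of $\partial J$ is closed and the set $J(Z)$ is finite. Moreover, there are $\bar\eta>0$ and $C\ge1$, depending on the data and on $\beta$, with the following property. If $z$ attains the minimum defining $E(x)$ and $\eta=\|x-z\|_W\le\bar\eta$, then*

$$\operatorname{dist}\big(E(x),J(Z)\big)\le C\eta^2.$$

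### 6.2 Convergence to a Global Minimizer

A KKT point has the form $(x^*,x^*,-\nabla F(x^*))$ with $x^*\in Z$. Its cost is $J(x^*)$.

**Theorem 6.1** *Let $f\in\mathbb R^N$, $\gamma_1,\gamma_2>0$, $a\ge0$ and $\beta>L$, and let the boundary conditions be P, R or A.*

*(i) From any initial point, the sequence $(x^k,z^k,\lambda^k)$ generated by (2) converges R-linearly to a KKT point.*

*(ii) Let $x^0=$ `Predictor`$(\varepsilon)$ and $\lambda^0=-\nabla F(x^0)$. Then every $z^k$ with $k\ge1$, and the limit $x^*$, has cost at most $(1+\varepsilon)J^*$. There is $\varepsilon_0>0$, depending on the data, such that $x^*$ is a global minimizer whenever $\varepsilon<\varepsilon_0$.*

*(iii) Algorithm 1 restarts only finitely many times. Its iterates converge R-linearly to $(x^*,x^*,-\nabla F(x^*))$, where $x^*$ is a global minimizer of $J$. Moreover,*

$$J(z^k)\le\big(1+4k^{-1/10}\big)J^*\qquad\text{for all }k\ge1,\tag{13}$$

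*and the predictor calls made before iteration $k$ use $O(kN^{18}\log N)$ operations in total.*

*Proof* (i) Lemma 6.1 applies for $k\ge1$. By (10) and (11), $E(x^k)$ decreases to a limit $E_\infty$, and $\eta_k\to0$. By Lemma 6.2, for large $k$ there is $v_k\in J(Z)$ with $|E(x^k)-v_k|\le C\eta_k^2$. Since $v_k\to E_\infty$ and $J(Z)$ is finite, $v_k=E_\infty$ for large $k$. For these $k$, (11) gives

$$E(x^k)-E_\infty\le C\eta_k^2\le\tfrac{8C}3\big(E(x^k)-E(x^{k+1})\big).$$

With $q=1-3/(8C)$, there is therefore a constant $C'$ such that

$$E(x^k)-E_\infty\le C'q^k.\tag{14}$$

By (11), $\eta_k$ decays geometrically. By (12), $x^k$ converges R-linearly to some $x^*$. It follows that $z^k\to x^*$ and $\lambda^k\to-\nabla F(x^*)$, also R-linearly.

We have $W(x^k-z^{k+1})\in\partial J(z^{k+1})$, and the graph of $\partial J$ is closed, so $x^*\in Z$. Since $J$ is continuous on its closed domain, $J(x^*)=E_\infty$.

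(ii) Lemma 6.1 now applies from $k=0$. Together with Theorem 5.1, it gives

$$J(z^{k+1})\le E(x^k)\le E(x^0)\le J(x^0)\le(1+\varepsilon)J^*,$$

and the bound passes to the limit. Since $J(Z)$ is finite, $J^*$ is its only element in $[J^*,(1+\varepsilon)J^*]$ when $\varepsilon$ is small enough.

(iii) A restart at a stage $j\ge1$ lowers $E$, because $E(\hat x_j)\le J(\hat x_j)$. Hence (10) and (11) hold along the whole sequence. After step [b] of stage $j$, whether or not a restart took place,

$$E(x)\le(1+2^{-j})J(\hat x_j)\le(1+2^{-j})^2J^*\le(1+3\cdot2^{-j})J^*.$$

If $z^k$ is computed in stage $j$, then $k\le2^{10j+1}$. Thus $3\cdot2^{-j}\le3(2/k)^{1/10}\le4k^{-1/10}$, and (13) follows from (10). We also have $k\ge2^{10(j-1)}$. By Theorem 5.1, the predictor calls up to stage $j$ cost $O(2^{10j}N^{18}\log N)=O(kN^{18}\log N)$.

The preceding display shows that $E(x^k)$ decreases to $J^*$. The derivation of (14) used only (10), (11) and Lemma 6.2, so it remains valid with $E_\infty=J^*$.

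Suppose that a restart occurs at a stage $j\ge1$, after $k_j\ge2^{10(j-1)}$ iterations. The value of $E$ tested in step [b] is at most $E(x^{k_j-1})$, and it exceeds $(1+2^{-j})J^*$. Hence

$$2^{-j}J^*<C'q^{k_j-1}.$$

If $J^*>0$, this fails for all large $j$. If $J^*=0$, then $E(x^k)=0$ for all $k$, and no restart occurs after stage 0.

In both cases the sequence eventually follows (2) without interruption. By (i), it converges R-linearly to a KKT point of cost $E_\infty=J^*$. □

**Remark 6.1** The constants in the R-linear rates depend on the data, whereas (13) holds uniformly. The predictor provides (13). The corrector provides convergence of the iterates to an exact minimizer.

## 7 Limits of the Predictor–Corrector Strategy

We now ask whether the predictor could be made exact, and whether it had to be changed. Both proofs are in the Appendix.

**Theorem 7.1** *For periodic boundary conditions and rational $f,\gamma_1,\gamma_2,a$, it is NP-hard to decide whether $J^*$ is at most a given rational number. Unless P = NP, no algorithm finds a point with $J\le(1+\varepsilon)J^*$ for all such inputs in time polynomial in the input length and $\log(1/\varepsilon)$.*

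**Proposition 7.1** *Let the boundary conditions be P, R or A, let $Hf\ne0$ and $\gamma_2>0$, and let $\gamma_1$ be sufficiently large. There is $J_0>0$ with the following property. If $\hat x$ minimizes (1) for $a=0$, then for every $a>0$ and every $\beta>\max\{L,a\gamma_1\|D\|_2^2\}$, iteration (2) started at $(\hat x,-\nabla F(\hat x))$ never moves, and*

$$J(\hat x)=J_0,\qquad J^*\le\frac{N\gamma_1}{2a}.$$

Thus no bound on $J(\hat x)/J^*$ holds uniformly in the parameters. The proposition keeps $\gamma_1$ and $\gamma_2$ fixed, so it says nothing about the rule used in [10] to reselect the parameters between the two phases.

## 8 Conclusions

For the decomposition model (1), with exact subproblem solutions and $\beta>L$, we have replaced convergence to a stationary point by convergence to a global minimizer, for all three boundary conditions. The improvement comes from a predictor whose relative error and polynomial operation count are uniform in the signal and the parameters. For periodic boundary conditions, an exact polynomial-time predictor does not exist unless P = NP. We leave open the complexity of exact minimization in the other two cases, and how far the exponents in Theorem 5.1 can be lowered.

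## Appendix

### Proof of Lemma 4.1

Adding a constant to $s$ does not change $\Phi$. In case P the entries of $Ds$ sum to zero, and in case R the last entry is zero. In both cases (6) gives $\|Ds\|_\infty\le\sqrt N\|Hs\|_2$, and we take $r=s-s_1\mathbf 1$.

In case A the last two rows of $D$ coincide. Replacing $g_{N-1}$ and $g_N$ by their average preserves $D^Tg$ and does not increase $\|g\|_\infty$.

Next, replacing $s$ by $s+\xi\ell$ preserves $Hs$ and turns $u$ into $u-\xi\mathbf 1$. By (4), the function $\xi\mapsto\sum_i\psi(u_i-\xi)$ is concave on each closed interval between consecutive values $u_i$. It does not decrease as $\xi$ moves away from $[\min_iu_i,\max_iu_i]$. Its minimum is therefore attained at some $\xi=u_j$, and we may assume that $u_j=0$.

Put $\theta=(Ds)_j=d_j-(DD^Tg)_j$. By (5), $|\theta-d_j|\le6\|g\|_\infty$. Let $r$ be $s-\theta\ell$, shifted by a constant so that $r_1=0$. Then $(Dr)_j=0$, and (6) gives the required bound on $Dr$.

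The normalized pairs with $\Phi\le J^*+1$ form a bounded set. If $\psi$ is continuous, the infimum is therefore attained. □

### Proof of Lemma 4.2

The range of $D$ is $\{\sum_iv_i=0\}$ in case P, $\{v_N=0\}$ in case R, and $\{v_N=v_{N-1}\}$ in case A. It contains $u$.

Put $v_i=\operatorname{sign}(u_i)(|u_i|-\tau)_+$, so that $\|u-v\|_1\le N\tau$. In cases R and A, $v$ lies in the range of $D$. In case P, $|\sum_iv_i|\le N\tau$. If this sum is positive, multiply the positive entries of $v$ by a common factor in $[0,1]$ to make it zero. If it is negative, do the same with the negative entries.

In all cases $v$ now lies in the range of $D$, with $|v_i|\le(|u_i|-\tau)_+$ and $\|u-v\|_1\le2N\tau$. Solve $De=u-v$ with $\sum_ie_i=0$. Then $u(s+e,g)=v$, and (5) gives $\|He\|_2\le4N\tau$.

Since $e$ has mean zero, $\|e\|_\infty\le\|De\|_1\le2N\tau$. Define $g^e_i=-\sum_{j\le i}e_j$. Then $g^e_N=0$, so the last row of $D$ plays no role in $D^Tg^e$, and $D^Tg^e=e$ in all three cases. Hence $u(s,g+g^e)=v$ and $\|g^e\|_\infty\le2N^2\tau$. □

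### Proof of Proposition 4.1

Let $(\theta,\rho)$ attain the minimum in (7). The pair $(\theta\ell,0)$ has jump vector $d-\theta\mathbf 1$, and its other two cost terms vanish. Apply Lemma 4.2 with $\tau=\rho$. For both resulting pairs, the penalty term is at most the sum in (7). The remaining cost is at most $8N^2\gamma_2\rho^2$ for the first pair and $2N^2\rho$ for the second. One of them therefore has $\Phi\le8N^2B$.

For the lower bound, take any normalized pair, let $V$ be its cost, and put $\sigma=\sqrt{2V/\gamma_2}$. Let $\theta_0=0$ in cases P and R. In case A let $\theta_0=d_j$, with $j$ as in Definition 4.1. By that definition and (5),

$$\|u-(d-\theta_0\mathbf 1)\|_\infty\le\sqrt N\sigma+12V=:\rho/2.$$

If $|d_i-\theta_0|>\rho$, then $|u_i|\ge|d_i-\theta_0|/2$, and (4) gives $\psi(d_i-\theta_0)\le2\psi(u_i)$. Also $\rho\le\max\{4\sqrt N\sigma,48V\}$, so

$$\omega(\rho)\le\max\{16N\gamma_2\sigma^2,48V\}=32NV.$$

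Hence $B\le(32N+2)V\le33NV$. Taking the infimum and using Lemma 4.1 completes the proof. □

### Proof of Lemma 6.1

The optimality condition of the $x$-update is

$$\nabla F(x^{k+1})+\lambda^k+\beta(x^{k+1}-z^{k+1})=0,$$

that is, $\lambda^{k+1}=-\nabla F(x^{k+1})$. Since $F$ is quadratic with Hessian $M$,

$$\mathcal L_\beta(x,z,-\nabla F(x))=J(z)+\tfrac12\|z-x\|_W^2.$$

This identifies the $z$-update with (3) and proves (10).

When $\lambda^k=-\nabla F(x^k)$, the optimality condition can be written as

$$x^{k+1}-z^{k+1}=R(x^k-z^{k+1}),\qquad R=(M+\beta I)^{-1}M.$$

The symmetric matrix $R$ commutes with $W$ and has its eigenvalues in $[0,1/2]$. Therefore

$$E(x^{k+1})\le J(z^{k+1})+\tfrac12\|x^{k+1}-z^{k+1}\|_W^2\le J(z^{k+1})+\tfrac18\eta_k^2=E(x^k)-\tfrac38\eta_k^2.$$

Finally, $x^{k+1}-x^k=(I-R)(z^{k+1}-x^k)$, which gives (12). □

### Proof of Lemma 6.2

Call a set-valued map *polyhedral* if its graph is a finite union of closed convex polyhedra. We use two published facts.

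- The subdifferential of a proper convex piecewise linear-quadratic function is polyhedral [18, Proposition 12.30].
- If $T$ is polyhedral, there is $\kappa$ such that, for all sufficiently small $y$, every point of $T(y)$ lies within distance $\kappa\|y\|_2$ of $T(0)$ [17, Proposition 1].

The function $\phi(t;a)+at^2/2$ is convex. With $\alpha=a\gamma_1\|D\|_2^2$, the function $J+\frac\alpha2\|\cdot\|_2^2$ is thus convex and piecewise linear-quadratic. Hence $\partial J$ is polyhedral, its graph is closed, and

$$J(z')\ge J(z)+\langle\pi,z'-z\rangle-\tfrac\alpha2\|z'-z\|_2^2\qquad\text{for }\pi\in\partial J(z).\tag{15}$$

The set $Z$ is nonempty by Lemma 4.1, and it is a finite union of convex polyhedra. For $z,z'\in Z$, (15) gives $|J(z)-J(z')|\le\frac\alpha2\|z-z'\|_2^2$. So $J$ has zero derivative along every segment contained in $Z$, and it is constant on each of these polyhedra. Thus $J(Z)$ is finite.

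Let $z$ attain $E(x)$. Then $\pi=W(x-z)\in\partial J(z)$ and $\|\pi\|_2^2\le\beta\eta^2$. Apply the second fact to $T=(\partial J)^{-1}$. For small $\eta$, it gives $\bar z\in Z$ with $\|z-\bar z\|_2\le\kappa\|\pi\|_2$. Using (15) at both $z$ and $\bar z$, we obtain

$$|J(z)-J(\bar z)|\le\big(\kappa+\tfrac12\alpha\kappa^2\big)\beta\eta^2.$$

Since $E(x)=J(z)+\eta^2/2$, the claim follows. □

### Proof of Theorem 7.1

We reduce from PARTITION, which is NP-complete [9]. Given positive integers $b_1,\dots,b_m$ with sum $S$, it asks whether some subset has sum $S/2$. Throughout this proof, $D$ is the periodic matrix.

*Weights.* Let $n=2m$, and put $b_j=0$ for $m<j\le n$. Define

$$y_j=2-\frac{b_j}{100S},\qquad T=2m-\frac1{200},\qquad\mu=\frac1{200S}.$$

Then $\sum_{j=1}^ny_j=2T$. Write $y(I)=\sum_{j\in I}y_j$ for $I\subset\{1,\dots,n\}$. If $|I|\ne m$, then $|y(I)-T|>1$. If $|I|=m$, then

$$y(I)-T=\mu\Big(S-2\sum_{j\in I}b_j\Big).$$

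For a yes-instance, padding a solution with indices $j>m$ gives a set $I$ with $y(I)=T$. For a no-instance, $|y(I)-T|\ge\mu$ for every $I$.

*An auxiliary energy.* Put $\nu_j=\sqrt{(1-y_j^2/4)/3}$, $p_j=y_j/2+\nu_j$ and $q_j=y_j/2-\nu_j$. Then

$$p_j,q_j\ge0.9,\qquad p_j+q_j=y_j,\qquad p_j^2+(p_j-q_j)^2+q_j^2=2.$$

Let $N=6n+3$. Let $d^\circ\in\mathbb R^N$ consist of the window $(0,-T,0)$, followed by the $n$ windows $(0,0,p_j,q_j,0,0)$. Its entries sum to $T$. For $w\in\mathbb R^N$, call the entry $i$ *changed* if $w_i\ne d_i^\circ$, and set

$$\mathcal E(w)=\#\{\text{changed entries}\}+\|Dw\|_2^2.$$

We claim that, for $0\le\xi<1/5$,

$$\mathcal E(w)\le2n+1+\xi\quad\Longrightarrow\quad\Big|\sum_iw_i-y(I)\Big|\le\sqrt{N\xi}\ \text{ for some }I.\tag{16}$$

Discard the differences between neighboring windows, and consider each window separately. If two unchanged entries are $k$ positions apart and differ by at least $0.9$, the squared differences between them sum to at least $0.81/k$. The cost of a window of length six is therefore bounded as follows.

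- With no changed entry, it equals $2$.
- With exactly the two middle entries changed, it is at least $2$ plus the sum of their squares.
- With one changed entry, the path rises from an unchanged zero to an unchanged middle entry, and later falls from an unchanged middle entry to an unchanged zero. One passage takes one step and the other at most two. The cost is at least $1+0.81+0.81/2>2.2$.
- With two changed entries that are not both in the middle, an unchanged middle entry lies within three positions of an unchanged zero. The cost is at least $2+0.81/3>2.2$.
- With three or more changed entries, it is at least $3$.

The first window costs $1+2w_2^2$ if only its middle entry is changed. Otherwise it costs at least $2$, since $T>1$.

Under the hypothesis of (16), only the middle entry of the first window is changed, and every other window is of one of the first two types. Moreover, the squares of the changed entries sum to at most $\xi$. Let $I$ index the windows with no change. The Cauchy–Schwarz inequality gives (16).

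*The instance.* Set

$$\xi=\frac{\mu^2}{4N},\qquad\zeta=\frac{\xi}{100N},\qquad\kappa=\frac\zeta{6N},\qquad a=\frac1\zeta,\qquad\gamma_1=2a\kappa,\qquad\gamma_2=2\kappa.$$

Obtain $\hat d$ from $d^\circ$ by replacing each $\nu_j$ with a rational approximation of error at most $\zeta$. The entries of $\hat d$ still sum to $T$, so there is a rational $f$ with $Df=\hat d-(T/N)\mathbf 1$. These data are computable in polynomial time.

For $c\in\mathcal C$, put $u=Dc$ and $\hat w=\hat d-u-DD^Tg$. Then $\sum_i\hat w_i=T$ and

$$J(c,g)=\kappa\Big(\sum_i\chi(u_i)+\|D\hat w\|_2^2\Big)+\|g\|_\infty,$$

where $\chi=2a\phi(\cdot\,;a)$. This function satisfies $0\le\chi\le1$, $\chi(0)=0$, and $\chi(t)=1$ for $|t|\ge\zeta$.

*Yes-instances.* Let $y(I)=T$. Let $u$ agree with $d^\circ$ on the first window and on the windows not in $I$, and vanish elsewhere. Its entries sum to zero, so $u=Dc$ for some $c\in\mathcal C$. Take $g=0$ and $w=d^\circ-u$.

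The vector $u$ has $1+2(n-|I|)$ nonzero entries. Also $\|Dw\|_2^2=2|I|\le N$ and $\|\hat w-w\|_\infty\le\zeta$. Hence

$$\|D\hat w\|_2^2\le\big(\|Dw\|_2+2\zeta\sqrt N\big)^2\le2|I|+8\zeta N,$$

and $J^*\le\kappa(2n+1+\xi/4)$.

*No-instances.* Suppose that $J(c,g)\le\kappa(2n+1+\xi/2)$. This bound is at most $\kappa N$, so $\|D\hat w\|_2\le\sqrt N$ and, by (5), $\|DD^Tg\|_\infty\le\zeta$.

Let $u^\circ$ be obtained from $u$ by setting to zero the entries of modulus less than $\zeta$, and put $w=d^\circ-u^\circ$. Then $w$ has at most $\sum_i\chi(u_i)$ changed entries, and $\|w-\hat w\|_\infty\le3\zeta$. It follows that

$$\|Dw\|_2^2\le\big(\|D\hat w\|_2+6\zeta\sqrt N\big)^2\le\|D\hat w\|_2^2+48\zeta N.$$

Hence $\mathcal E(w)\le2n+1+\xi$. By (16), some $I$ satisfies

$$|y(I)-T|\le\mu/2+3\zeta N<\mu,$$

which is impossible for a no-instance. Since the minimum is attained, $J^*>\kappa(2n+1+\xi/2)$.

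Thus $J^*\le\kappa(2n+1+\xi/2)$ holds exactly for yes-instances. With $\varepsilon=\xi/(8N)$, every $(1+\varepsilon)$-approximate minimizer of a yes-instance also has cost below this threshold. As $\log(1/\varepsilon)$ is polynomial in the length of the PARTITION instance, both claims follow. □

### Proof of Proposition 7.1

Let $\bar g$ minimize the coercive convex function $F(0,g)+\|g\|_\infty$, and let $J_0$ be its minimum value. Since $Hf\ne0$, we have $J_0>0$.

The vector $\nabla_cF(0,\bar g)$ lies in the range of $H^T$, so it is orthogonal to $\mathbf 1$. It therefore equals $-D^T\pi$ for some $\pi$. By convexity,

$$F(c,g)+\|g\|_\infty\ge J_0-\langle\pi,Dc\rangle\qquad\text{for all }c,g.$$

If $\gamma_1>\|\pi\|_\infty$, every minimizer $\hat x$ for $a=0$ consequently has $c=0$ and cost $J_0$. Its cost is also $J_0$ for every $a>0$.

The function $\phi(t;a)-|t|$ is continuously differentiable, with zero derivative at $0$. Hence $\hat x$ is stationary for every $a$. For $\beta>a\gamma_1\|D\|_2^2$, the $z$-subproblem is strictly convex, so its unique solution is $\hat x$. By (12), the iteration does not move.

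Finally, $J^*\le\Phi(0,0)\le N\gamma_1/(2a)$. □

## References

1. Alexeev, B., Ward, R.: On the complexity of Mumford–Shah type regularization, viewed as a relaxed sparsity constraint. arXiv:1001.2952 (2010)
2. Atenas, F.: Understanding the Douglas–Rachford splitting method through the lenses of Moreau-type envelopes. arXiv:2303.16394 (2023)
3. Bhathena, A., Fattahi, S., Gómez, A., Küçükyavuz, S.: A parametric approach for solving convex quadratic optimization with indicators over trees. arXiv:2404.08178 (2024)
4. Bhathena, A., Fattahi, S., Gómez, A., Küçükyavuz, S.: Solving convex quadratic optimization with indicators over structured graphs. arXiv:2603.02103 (2026)
5. Bienstock, D., Chen, T.: Solving convex QPs with structured sparsity under indicator conditions. arXiv:2411.11722 (2024)
6. Bienstock, D., Muñoz, G.: LP formulations for polynomial optimization problems. SIAM J. Optim. **28**, 1121–1150 (2018)
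7. Blake, A., Zisserman, A.: Visual Reconstruction. MIT Press, Cambridge (1987)
8. Del Pia, A., Khajavirad, A.: Treewidth and the complexity of box-constrained quadratic programs. arXiv:2609.35595 (2026)
9. Garey, M.R., Johnson, D.S.: Computers and Intractability. Freeman, San Francisco (1979)
10. Girometti, L., Huska, M., Lanza, A., Morigi, S.: Convex predictor–nonconvex corrector optimization strategy with application to signal decomposition. J. Optim. Theory Appl. **202**, 1286–1325 (2024)
11. Gómez, A., Han, S., Lozano, L.: Real-time solution of quadratic optimization problems with banded matrices and indicator variables. arXiv:2405.03051 (2024)
12. Ibarra, O.H., Kim, C.E.: Fast approximation algorithms for the knapsack and sum of subset problems. J. ACM **22**, 463–468 (1975)
13. Kolmogorov, V., Pock, T., Rolínek, M.: Total variation on a tree. SIAM J. Imaging Sci. **9**, 605–636 (2016)
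14. Li, G., Pong, T.K.: Global convergence of splitting methods for nonconvex composite optimization. SIAM J. Optim. **25**, 2434–2460 (2015)
15. Luo, Z.-Q., Tseng, P.: Error bound and convergence analysis of matrix splitting algorithms for the affine variational inequality problem. SIAM J. Optim. **2**, 43–54 (1992)
16. Mei, S., Ke, C., Lou, Y., Ahn, M.: ADMM and linearized ADMM for weakly convex minimization. arXiv:2609.12167 (2026)
17. Robinson, S.M.: Some continuity properties of polyhedral multifunctions. Math. Program. Study **14**, 206–214 (1981)
18. Rockafellar, R.T., Wets, R.J.-B.: Variational Analysis. Springer, Berlin (1998)
19. Themelis, A., Patrinos, P.: Douglas–Rachford splitting and ADMM for nonconvex optimization: tight convergence results. SIAM J. Optim. **30**, 149–181 (2020)
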